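# A 0.768-Approximation Algorithm for MAX SAT: Random Hyperplane and Bit Flips Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In MAX SAT one is given weighted clauses and seeks a truth assignment under which the satisfied clauses weigh as much as possible. Asano, Hori, Ono and Hirata obtained the performance guarantee 0.767198 by combining four algorithms, one of them based on network flows. We give a short proof of the guarantee 0.768 with a single algorithm: round a semidefinite relaxation by a random hyperplane, then flip each variable with probability 1/6. The analysis has two cases and can be checked by hand, and standard tools make the algorithm deterministic. Larger guarantees are known; the contribution is the simplicity of the proof.

## 1 Introduction

MAX SAT asks for a truth assignment of maximum satisfied weight in a set of clauses with arbitrary lengths and nonnegative weights. For this NP-hard problem, the guarantee 0.75 is due to Yannakakis [12] and to Goemans and Williamson [7]. Semidefinite programming raised it to 0.7584 [8] and then to 0.765 [3]. Asano, Hori, Ono and Hirata [2] reached 0.767198 by refining Yannakakis's flow algorithm and combining it with three others. Later guarantees include 0.7846 by Asano and Williamson [4], 0.7968 by Avidor, Berkovitch and Zwick [5], and 0.801 and 5/6 by Deng [6], the last with a computer-assisted proof.

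This paper proves the guarantee of [2], slightly improved to 0.768, with one rounding procedure. The components of the algorithm are known. Hyperplane rounding comes from [8], and our clause constraint from [3]. Andersson and Engebretsen [1] perturbed rounded solutions for set splitting, and Ono, Hirata and Asano [11] used perturbation for MAX SAT (these two attributions are from memory).

The closest work, and the simplest earlier proof we know that implies the bound of [2], is Deng's proof of 0.801 [6, Part I]. It mixes independent LP rounding with hyperplane rounding followed by bit flips. It also bounds the effect of the flips from below by a quadratic in the number of true literals, as we do. Deng's quadratics leave terms that depend on the individual literals. Balancing those terms against the LP rounding takes five ranges of clause lengths, further subcases and three numerical tables.

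Our simplification is to choose the quadratic *proportional to the clause constraint of the relaxation*. No terms are then left over, and with flip probability 1/6 the LP rounding is unnecessary for the bound we want. One calculation covers all clauses with two or more literals, and a second covers unit clauses.

## 2 Preliminaries

An instance consists of clauses $C_j$ over variables $x_1,\dots,x_n$, with rational weights $w_j\ge 0$. Let $k_j$ be the number of literals of $C_j$. We may assume that $k_j\ge1$ and that these literals use distinct variables. Indeed, repeated literals can be merged, and any guarantee obtained after deleting empty and tautological clauses also holds for the original instance.

For $\boldsymbol p\in[0,1]^n$, let $C_j(\boldsymbol p)$ be the probability that $C_j$ is satisfied when each $x_i$ is independently true with probability $p_i$. Put
$$F(\boldsymbol p)=\sum_j w_jC_j(\boldsymbol p).$$
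For a truth assignment $\boldsymbol x\in\{0,1\}^n$, the number $F(\boldsymbol x)$ is its *value*, and $F^*$ denotes the largest value. An *$\alpha$-approximation algorithm* finds an assignment of value at least $\alpha F^*$ in polynomial time.

The function $F$ is affine in each coordinate. Moving the coordinates one at a time to the better of 0 and 1 therefore turns $\boldsymbol p$ into an assignment of value at least $F(\boldsymbol p)$. This is the method of conditional probabilities. In particular, the total weight $W=\sum_jw_j$ satisfies
$$F^*\ge F(\tfrac12,\dots,\tfrac12)\ge W/2. \tag{1}$$

Consider a clause $C_j=\ell_1\vee\dots\vee\ell_k$, and let $\ell_0$ be the constant *false*. Let $D_j(\boldsymbol x)$ count the pairs $0\le a<b\le k$ for which $\ell_a$ and $\ell_b$ have different values under $\boldsymbol x$. If exactly $t$ literals of $C_j$ are true, then
$$D_j(\boldsymbol x)=t(k+1-t)=k+(t-1)(k-t). \tag{2}$$
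Thus $D_j(\boldsymbol x)\ge k$ whenever $\boldsymbol x$ satisfies $C_j$.

Flipping each bit of $\boldsymbol x$ independently with probability $1/6$ gives the random assignment with probabilities $\tilde x_i=\frac16+\frac23x_i$. The next lemma shows that a large $D_j(\boldsymbol x)$ makes $C_j$ likely to hold after the flips.

**Lemma 1** *Let $C_j$ have $k$ literals, and define*
$$\lambda_k=\min\Big\{\frac{4}{5k},\ \frac{96}{25(k+1)^2}\Big\},\qquad
L_j(\boldsymbol x)=1-\Big(\frac56\Big)^k+\Big(\frac56\Big)^k\lambda_kD_j(\boldsymbol x).$$
*Then $C_j(\tilde{\boldsymbol x})\ge L_j(\boldsymbol x)$ for every truth assignment $\boldsymbol x$.*

**Proof.** If $t$ literals are true under $\boldsymbol x$, the clause fails after the flips with probability $(\frac16)^t(\frac56)^{k-t}=(\frac56)^k5^{-t}$. By (2), it suffices to show
$$\lambda_k\,t(k+1-t)\le 1-5^{-t}.$$
For $t=0$ both sides vanish. For $t=1$ the inequality reads $k\lambda_k\le 4/5$. For $t\ge2$ the left side is at most $\lambda_k(k+1)^2/4\le 24/25$, and the right side is at least $24/25$. □

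We say that a vector $\boldsymbol r$ *separates* unit vectors $\boldsymbol u,\boldsymbol u'$ if $(\boldsymbol r\cdot\boldsymbol u)(\boldsymbol r\cdot\boldsymbol u')<0$. We use the standard estimate of Goemans and Williamson [8]: if $\theta\in[0,\pi]$ is the angle between $\boldsymbol u$ and $\boldsymbol u'$, and $\boldsymbol r$ is a uniformly random unit vector, then
$$\Pr[\boldsymbol r\text{ separates }\boldsymbol u,\boldsymbol u']=\frac\theta\pi\ \ge\ \frac78\cdot\frac{1-\cos\theta}{2}. \tag{3}$$
Their constant is $0.878\ldots$, which we have rounded down to $7/8$.

## 3 Hyperplane Rounding with Bit Flips

Take unit vectors $\boldsymbol v=(\boldsymbol v_0,\dots,\boldsymbol v_n)$ in $\mathbb R^{n+1}$, where $\boldsymbol v_0$ stands for *false*. For a clause $C_j=\ell_1\vee\dots\vee\ell_k$, put $\boldsymbol u_0=\boldsymbol v_0$. Put $\boldsymbol u_a=\boldsymbol v_i$ if $\ell_a=x_i$, and $\boldsymbol u_a=-\boldsymbol v_i$ if $\ell_a=\bar x_i$. The vector version of $D_j$ is
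$$D_j(\boldsymbol v)=\sum_{0\le a<b\le k}\frac{1-\boldsymbol u_a\cdot\boldsymbol u_b}{2}.$$
The following is a semidefinite program in the inner products of the $\boldsymbol v_i$:
$$
\begin{array}{llll}
(S):&\text{Maximize}&\sum_j w_jz_j\\
&\text{subject to:}&k_jz_j\le D_j(\boldsymbol v),\quad 0\le z_j\le1&\text{for all }j,\\
&&\|\boldsymbol v_i\|=1&\text{for }0\le i\le n.
\end{array}
$$
Given a truth assignment $\boldsymbol x$, set $\boldsymbol v_i=(1-2x_i)\boldsymbol v_0$ and $z_j=C_j(\boldsymbol x)$. Then $D_j(\boldsymbol v)=D_j(\boldsymbol x)$, so this solution is feasible by (2). Hence the optimum of $(S)$ is at least $F^*$.

The algorithm has three steps.

**Step 1.** Compute a feasible, nearly optimal solution $(\boldsymbol v,\boldsymbol z)$ of $(S)$. The accuracy is fixed in Section 5.

**Step 2.** Draw a uniformly random unit vector $\boldsymbol r$. Set $x_i=1$ if $\operatorname{sgn}(\boldsymbol r\cdot\boldsymbol v_i)\ne\operatorname{sgn}(\boldsymbol r\cdot\boldsymbol v_0)$, and $x_i=0$ otherwise, with the convention $\operatorname{sgn}0=1$.

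**Step 3.** Flip each bit of $\boldsymbol x$ independently with probability $1/6$ and output the result.

Whenever $\boldsymbol r$ separates $\boldsymbol u_a$ and $\boldsymbol u_b$, Step 2 gives $\ell_a$ and $\ell_b$ different values. The converse holds with probability 1.

## 4 Analysis

By Lemma 1, it is enough to bound the expectation of $L_j(\boldsymbol x)$ for the assignment $\boldsymbol x$ of Step 2.

**Lemma 2** *For every feasible solution $(\boldsymbol v,\boldsymbol z)$ of $(S)$ and every clause $C_j$,*
$$\mathbb E\,L_j(\boldsymbol x)\ge\frac{83}{108}\,z_j.$$

**Proof.** Write $k=k_j$.

*Case $k\ge2$.* Summing (3) over the pairs $a<b$ gives
$$\mathbb E\,D_j(\boldsymbol x)\ge\tfrac78D_j(\boldsymbol v)\ge\tfrac78kz_j.$$
Since $z_j\le1$, it follows that
$$\mathbb E\,L_j(\boldsymbol x)\ge\Big(1-\Big(\frac56\Big)^k\Big(1-\frac78k\lambda_k\Big)\Big)z_j. \tag{4}$$
We claim that
$$1-\frac78k\lambda_k=\max\Big\{\frac3{10},\ 1-\frac{84k}{25(k+1)^2}\Big\}\le\frac{2(k+2)}{25}. \tag{5}$$
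For the first entry of the maximum, use $3/10<8/25$. For the second, clear denominators and use
$$84k-(21-2k)(k+1)^2=(2k-1)(k-4)^2+4k-5>0.$$

Passing from $k$ to $k+1$ multiplies $(k+2)(5/6)^k$ by $(5k+15)/(6k+12)$. This sequence is therefore largest at $k=3$ and $k=4$, where it equals $625/216$. By (4) and (5),
$$\mathbb E\,L_j(\boldsymbol x)\ge\Big(1-\frac2{25}\cdot\frac{625}{216}\Big)z_j=\frac{83}{108}\,z_j.$$

*Case $k=1$.* Let $\theta$ be the angle between $\boldsymbol u_0$ and $\boldsymbol u_1$, and put $y=(1-\cos\theta)/2$. Then $z_j\le y$, and $\lambda_1=4/5$ gives
$$\mathbb E\,L_j(\boldsymbol x)=\frac16+\frac23\cdot\frac\theta\pi.$$
If $y\le3/4$, then by (3) this is at least $\frac29y+\frac7{12}y=\frac{87}{108}y$, which suffices.

If $y>3/4$, put $s=\cos(\theta/2)=\sqrt{1-y}<1/2$. Convexity of $\arcsin$ on $[0,1/2]$ gives $\arcsin s\le\pi s/3$. Hence $\theta/\pi=1-\frac2\pi\arcsin s\ge1-\frac23s$, and
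$$\mathbb E\,L_j(\boldsymbol x)-\frac{83}{108}y\ \ge\ \frac56-\frac49s-\frac{83}{108}(1-s^2)=\frac{83s^2-48s+7}{108}.$$
The last quadratic is positive because $48^2=2304<2324=4\cdot83\cdot7$. □

## 5 0.768-Approximation Algorithm

Fix $\delta=10^{-5}$. Semidefinite programming solves $(S)$ within additive error $\delta W$ in polynomial time (see [8]). Finite precision does not endanger feasibility, since any unit vectors are feasible with $z_j=\min\{1,D_j(\boldsymbol v)/k_j\}$. By Lemmas 1 and 2, the output of Steps 1–3 has expected value
$$\mathbb E\,F(\tilde{\boldsymbol x})\ \ge\ \sum_jw_j\,\mathbb E\,L_j(\boldsymbol x)\ \ge\ \frac{83}{108}(F^*-\delta W). \tag{6}$$
Since $83/108>0.7685$, (1) shows that this is at least $0.768F^*$. This completes the proof for the randomized algorithm.

Hyperplane rounding was derandomized by Mahajan and Ramesh [10]. A convenient form for us is the explicit sample for spherical digons of Karnin, Rabani and Shpilka [9]:

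> For each fixed $\delta>0$, one can construct, in deterministic time polynomial in $d$, a list $R$ of vectors in $\mathbb R^d$ such that any two unit vectors at angle $\theta$ are separated by at least a fraction $\theta/\pi-\delta$ of $R$.

Take $d=n+1$ and draw $\boldsymbol r$ from $R$ in Step 2. The probability that a given pair $\ell_a,\ell_b$ gets different values falls by at most $\delta$. So $\mathbb E\,L_j(\boldsymbol x)$ falls by at most $\lambda_k\binom{k+1}2\delta\le2\delta$, where $k=k_j$. By Lemma 1, (6) and (1), some $\boldsymbol r\in R$ yields an assignment $\boldsymbol x$ with
$$F(\tilde{\boldsymbol x})\ \ge\ \frac{83}{108}F^*-3\delta W\ \ge\ \Big(\frac{83}{108}-6\delta\Big)F^*\ \ge\ 0.768F^*.$$
Try every $\boldsymbol r\in R$ and keep the one with the largest $F(\tilde{\boldsymbol x})$. Then, in place of Step 3, apply the method of conditional probabilities to $\tilde{\boldsymbol x}$. This proves the following theorem.

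**Theorem 1** *MAX SAT with nonnegative rational weights and clauses of arbitrary lengths has a deterministic 0.768-approximation algorithm. In particular, it has a 0.767198-approximation algorithm.*

## 6 Concluding Remarks

The guarantee of [2] needs no network flows, no triangle inequalities and no combination of algorithms. The reason is visible in Lemma 1. The count $D_j$ can exceed $k$, so it overrates some satisfied clauses. By (2), this happens only when at least two literals are true, and such clauses are the most likely to survive the flips. The flips thus recover part of the loss in the relaxation, besides satisfying long clauses on their own.

The constants were chosen for easy arithmetic and have not been optimized. Our argument does not recover the larger guarantees of [4], [5] and [6].
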